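# Quantum channel tomography without shared entanglement: a phase transition in the Kraus rank at high precision

Claude

*Autonomous unpublished manuscript*

## Abstract

How many uses of a quantum channel are needed to learn it when its two ends lie in different laboratories? The known query-optimal algorithms for general channels measure the outputs jointly with systems kept by the sender, so they require shared entanglement or a second quantum link. We study *unassisted* tomography, in which sender and receiver have unlimited quantum memory and classical communication, but neither of these resources.

For input dimension $d_1$, output dimension $d_2$, Kraus rank at most $r$ and error $\varepsilon$, we find a transition at $r\asymp d_1$.

- For $r\le \frac34d_1$, unassisted protocols attain the optimal assisted query complexity up to a constant factor, in both Choi trace norm and diamond norm. This includes Heisenberg scaling.
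- For $r\ge \max\{8d_1,d_2\}$ and $\varepsilon$ sufficiently small in terms of the dimensions, the unassisted complexity in Choi trace norm is $\Theta(\min\{d_1,r/d_1\}\cdot rd_1d_2/\varepsilon^2)$. The lower bound allows any number of rounds of communication.

For $d_1=d_2=d$ and sufficiently small $\varepsilon$, the price of having no assistance is therefore a factor $\Theta(\max\{1,r/d\})$ in Choi trace norm, at every rank. In diamond norm, for protocols with a constant number of rounds and again at sufficiently small $\varepsilon$, the transition is abrupt: the complexity is $\Theta(d^3/\varepsilon^2)$ at $r=\lfloor 3d/4\rfloor$ and $\Omega(d^{3.5}/\varepsilon^2)$ at $r=8d$.

## 1 Introduction

In quantum channel tomography, one queries an unknown channel $\mathcal E$ and must output a description of it that has error at most $\varepsilon$ with probability at least $2/3$. Let $\mathcal E$ have input dimension $d_1$, output dimension $d_2\ge2$ and Kraus rank at most $r$, where $d_1/d_2\le r\le d_1d_2$. Two access models are well understood.

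- **Unrestricted queries.** Chen, Girardi, Oufkir, Yu and Zhang [CGO+26] showed that the dilation rate $\tau=rd_2/d_1$ governs a transition from Heisenberg to classical scaling. Together with [MB25, HLY26, CO26a], their work determines the query complexity. In diamond norm it is $\Theta(rd_1d_2/\varepsilon)$ for $\tau=1$ and $\Theta(rd_1d_2/\varepsilon^2)$ for $\tau>1$.
- **Incoherent queries.** Without quantum memory between queries, the diamond norm complexity is $\widetilde\Theta(r^2d_1d_2/\varepsilon^2)$ [BGM26, CO26b].

Both models place the input and the output in one laboratory. A communication channel, however, takes its input from Alice and delivers its output to Bob. To run the optimal algorithms, they would need a trusted quantum link alongside the one they are testing.

**Question 1.1.** *When can a channel be learned at the optimal rate if it is the only quantum link between its two ends, and what does learning cost otherwise?*

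### 1.1 Our results

An *unassisted* protocol uses local operations, classical communication and queries to $\mathcal E$. In one *round*, Alice makes any number of queries and sends a message, and Bob replies. The parties may use $\mathcal E$ itself to distribute entanglement.

#### 1.1.1 Below the threshold

**Theorem 1.2.** *Let $r\le\frac34d_1$ and $\varepsilon\in(0,1)$. Two-round unassisted protocols perform tomography with the following numbers of queries.*

- *In diamond norm: $O(rd_1d_2/\varepsilon)$ if $\tau=1$, and $O(rd_1d_2/\varepsilon^2)$ if $\tau>1$.*
- *In Choi trace norm: $O\big(d_1^2/\varepsilon+\min\{(\tau-1)d_1^2,(\tau-1)^2d_1^2d_2^2\}/\varepsilon^2\big)$.*

These rates are optimal even for unrestricted algorithms [CO26a, Corollaries 1.3 and 1.5]. The hypothesis holds whenever $\tau\le 3/2$, so the entire Heisenberg-to-classical transition survives without assistance.

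#### 1.1.2 Above the threshold

Put $\Lambda=\min\{d_1,\max\{1,r/d_1\}\}$.

**Theorem 1.3.**

1. *There is an absolute constant $C$ such that, for every $r$ and every $\varepsilon\le(d_1d_2)^{-C}$, two-round unassisted protocols achieve Choi trace norm error $\varepsilon$ with $O(\Lambda\, rd_1d_2/\varepsilon^2)$ queries, and diamond norm error $\varepsilon$ with $O(\min\{d_1,d_2\}\,d_1^2d_2^2/\varepsilon^2)$ queries.*
2. *There is $\varepsilon_0=\varepsilon_0(d_1,d_2)>0$ such that, for $r\ge8d_1$ and $\varepsilon\le\varepsilon_0$, every unassisted protocol needs*
$$\Omega\big(\Lambda\, rd_1\min\{d_2,r\}/\varepsilon^2\big)$$
*queries in either norm, however many rounds it has. If also $r\ge\max\{d_1,d_2\}^{1+\eta}$ for a constant $\eta>0$, one may take $\varepsilon_0=(d_1d_2)^{-C_\eta}$.*

For equal dimensions, the unrestricted lower bounds of [CGO+26] cover the ranks below $8d$, and we obtain the complexity at every rank.

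**Corollary 1.4.** *For $d_1=d_2=d$ and $\varepsilon$ sufficiently small in terms of $d$, unassisted tomography in Choi trace norm has query complexity*
$$\Theta\left(\frac{rd^2}{\varepsilon^{\min\{r,2\}}}\cdot\max\Big\{1,\frac rd\Big\}\right).$$

This overhead grows gradually from $1$. For protocols with few rounds, the diamond norm behaves differently.

**Theorem 1.5.** *Let $d_1=d_2=d$ and $r\ge8d$, and let $\varepsilon$ be sufficiently small in terms of $d$. Every $R$-round unassisted protocol with diamond norm error $\varepsilon$ needs $\Omega\big(r^{3/2}d^2/(R^4\varepsilon^2)\big)$ queries.*

For fixed $R\ge2$, a constant-factor increase of the rank thus multiplies the cost by $\Omega(\sqrt d)$.

| Kraus rank | Choi trace norm, any number of rounds | Diamond norm, fixed $R\ge2$ |
|---|---|---|
| $r=1$ | $\Theta(d^2/\varepsilon)$ | $\Theta(d^2/\varepsilon)$ |
| $2\le r\le 3d/4$ | $\Theta(rd^2/\varepsilon^2)$ | $\Theta(rd^2/\varepsilon^2)$ |
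| $8d\le r\le d^2$ | $\Theta(r^2d/\varepsilon^2)$ | $\Omega(r^{3/2}d^2/\varepsilon^2)$ and $O(d^5/\varepsilon^2)$ |

*Table 1. Unassisted tomography for $d_1=d_2=d$ and sufficiently small $\varepsilon$.*

### 1.2 Overview of techniques

**Upper bounds.** If $r<d_1$, the environment of a Choi state is smaller than Alice's half. State merging [HOW07] then moves Bob's half to Alice and produces entanglement as a by-product. Ignorance of the channel costs only $O(rd_1d_2)$ queries, because all possible purifications lie in one symmetric subspace. At larger rank, one party measures each copy separately and the other estimates the conditional states collectively.

**Lower bounds.** We first bound the Fisher information about perturbations that leave the support of a product Choi operator. For each outcome, we compare its Fisher information with the Laplacian of its probability, and the Laplacians sum to zero. The comparison rests on two inequalities that are uniform in the number of queries (Lemmas 4.1 and 4.3).

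A bound at one point is not enough. Nearby channels of rank $r$ need not be entanglement-breaking, and the parties might distill from them, as they do below the threshold. Adding noise would prevent this but would violate the rank promise.

We instead add a *mask*: a separable Choi operator of low rank, built from vectors of monomials, whose partial transpose has full rank. Every perturbed channel is then within $O(\varepsilon^2)$ of an entanglement-breaking one. Full rank of the partial transpose makes this difference invisible to $O(1/\varepsilon^2)$ unassisted queries, where the constants depend on the dimensions.

### 1.3 Related work

**Distributed tomography.** Reference systems can be avoided in the transmission of a reference frame [CDPS04], and pure bipartite states can be estimated optimally by LOCC through self-teleportation [Mat07]. Theorem 1.2 is in the same spirit. Merging of an unknown state was studied in [BBJ13]. For general mixed states of two $d$-level systems, [TMGL26] gives an LOCC protocol using $O(d^6/\varepsilon^2)$ copies.

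**Lower bound methods.** Fisher information bounds for measurements that are separable *across copies* go back to [GM00], and they underlie [CO26b]. Here each party may entangle all its copies. The closest classical problems are Gap-Hamming and interactive estimation of correlations [CR12, HLPS19]. Our use of a term that cancels over outcomes follows the "joker" idea of [CR12].

Lemma 4.1 adapts the barrier method of [BSS12, SV13]. The mask uses the Vandermonde product vectors of [Par04] and the difference between parallel and antiparallel spins [GP99]. Lemma 5.1(3) uses the classical simulation argument of quantum metrology [DKG12].

### 1.4 Discussion

The results locate the answer to Question 1.1 at $r\asymp d_1$, with three limitations.

1. The bounds above the threshold require small $\varepsilon$. When $r$ is nearly linear in the dimension, we do not show that inverse-polynomial $\varepsilon$ is small enough.
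2. A factor $d_2/r$ separates our Choi trace norm bounds when $d_1\ll r\ll d_2$.
3. We do not determine the diamond norm complexity at intermediate ranks. In particular, we do not know whether unboundedly many rounds can remove the jump in Theorem 1.5.

### 1.5 Organization

Section 2 defines the model, and Section 3 proves the upper bounds. Section 4 bounds the Fisher information, Section 5 constructs the hard channels, and Section 6 derives the lower bounds. Section 7 proves two deferred lemmas.

## 2 Preliminaries

### 2.1 Notation

Let $A=\mathbb C^{d_1}$ and $B=\mathbb C^{d_2}$. We identify a channel with its Choi operator $C\succeq0$ on $A\otimes B$, which satisfies $\operatorname{tr}_BC=I$. Its Kraus rank is $\operatorname{rank}C$, and its Choi state is $C/d_1$. For Hermitian $X$, the Choi trace norm is $\|X\|_1/d_1$, and
$$\|X\|_\diamond=\max_\sigma\|(\sqrt\sigma\otimes I)X(\sqrt\sigma\otimes I)\|_1,$$
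where $\sigma$ ranges over states on $A$. Thus $\|X\|_1/d_1\le\|X\|_\diamond\le\|X\|_1$.

We write $\Pi_V$ for the projector onto $V$ and $X^\Gamma$ for the partial transpose on $B$. The map $X\mapsto(\operatorname{tr}X)I-X^{\mathrm T}$ is completely positive, so
$$Z\succeq0\quad\Longrightarrow\quad Z^\Gamma\preceq(\operatorname{tr}_BZ)\otimes I.\tag{1}$$
For $n\times n$ matrices put $X\bullet Y=\sum_{s,t}X_{st}Y_{st}$. This is nonnegative when $X,Y\succeq0$.

### 2.2 Unassisted protocols and separable testers

Alice and Bob start in a product state. In each round, Alice applies an instrument, sends some systems through the channel, and sends a classical message that includes their number. Bob then applies an instrument and replies. Messages are finite strings, and the output is a function of the transcript. An $n$-query protocol makes at most $n$ queries on every run.

**Definition 2.1.** A *separable tester* with $n$ queries is a family $\{T_i\}$ of operators that are separable across $A^{\otimes n}:B^{\otimes n}$ and satisfy
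$$\sum_i\operatorname{tr}[T_i(C_1\otimes\cdots\otimes C_n)]=1\tag{2}$$
for all channels $C_1,\dots,C_n$. On the channel $C$, outcome $i$ has probability $\operatorname{tr}[T_iC^{\otimes n}]$.

By affine extension, (2) holds for all Hermitian $C_t$ with $\operatorname{tr}_BC_t=I$.

Every unassisted protocol gives a separable tester. To see this, pad it to exactly $n$ queries and fix a transcript. Alice's operations prepare an unnormalized state $\sigma$ on $A^{\otimes n}$, and Bob's compose to an effect $M$ on $B^{\otimes n}$. The transcript is represented by $\sigma^{\mathrm T}\otimes M$.

Running $O(1)$ copies of a protocol side by side and selecting a central estimate raises its success probability to $0.999$, at three times the error. This does not change the number of rounds.

### 2.3 Fisher information

Let $p_i$ be outcome probabilities that depend on complex parameters, and let $\partial$ be the vector of Wirtinger derivatives. Put
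$$\mathcal I=\sum_i\|\partial p_i\|^2/p_i,\qquad 0/0=0.$$
The Fisher information matrix in real coordinates has trace $4\mathcal I$. The function $(v,p)\mapsto\|v\|^2/p$ is convex and homogeneous. Hence splitting each $p_i$ into summands that are nonnegative at the point of evaluation can only increase $\mathcal I$.

## 3 Unassisted tomography protocols

### 3.1 Merging an unknown Choi state

**Lemma 3.1.** *There is an absolute constant $C$ with the following property. Let $r\le\frac34d_1$, $N\ge Crd_1d_2$ and $1\le k\le(d_1/r)^{N/2}$. One LOCC map, with a single message from Bob to Alice, acts as follows on $N$ copies of the Choi state $\rho$ of any channel of rank at most $r$. Up to trace norm error $0.01$, it leaves $\rho^{\otimes N}$ with Alice and also produces a shared maximally entangled state of rank $k$.*

*Proof.* Fix a finite set of such channels, indexed by $j$, and a prior $\mu$ on it. Purify their Choi states to $\psi_j\in A\otimes B\otimes E$, where $\dim E=r$, and put
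$$\Psi=\sum_j\sqrt{\mu_j}\,\psi_j^{\otimes N}\otimes|j\rangle.$$
Let $F$ consist of $E^{\otimes N}$ and the label. The vectors $\psi_j^{\otimes N}$ span at most $g=\binom{N+rd_1d_2-1}{N}$ dimensions, so $\operatorname{rank}\Psi_F\le gr^N$. Alice's marginal is maximally mixed, so $\operatorname{tr}\Psi_{B^NF}^2=d_1^{-N}$.

Since $k\le d_2^N$, we can fix a coisometry $P:B^{\otimes N}\to\mathbb C^k$. Bob applies the instrument with Kraus operators $K_U=\sqrt{d_2^N/k}\,PU$, weighted by a finite unitary 2-design, and announces $U$. The second-moment decoupling inequality of [HOW07] states that
$$\mathbb E_U\big\|K_U\Psi_{B^NF}K_U^\dagger-\tfrac Ik\otimes\Psi_F\big\|_2^2\le\operatorname{tr}\Psi_{B^NF}^2 .$$
The expected trace norm of this difference is therefore at most $\delta=\sqrt{kg(r/d_1)^N}$. By Uhlmann's theorem, Alice has isometries, depending on $U$, that produce $\Psi$ with $B^{\otimes N}$ on her side, together with the maximally entangled state, up to error $2\sqrt\delta$. Measuring the label shows that the $\mu$-average error is at most $2\sqrt\delta$.

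We have
$$\delta^2\le\big(e+eN/(rd_1d_2)\big)^{rd_1d_2}(3/4)^{N/2},$$
so $2\sqrt\delta\le0.001$ if $C$ is large. This holds for every prior. By the minimax theorem, a finite mixture of these protocols has error at most $0.002$ for every $j$, and Bob can sample and announce the choice. Taking the finite set to be a fine enough net finishes the proof. ∎

*Proof of Theorem 1.2.* Suppose first that $\tau>4/3$, where both claimed bounds are $\Theta(rd_1d_2/\varepsilon^2)$. The algorithm of [MB25, Theorem I.2] achieves diamond norm error $\varepsilon$ by measuring $O(rd_1d_2/\varepsilon^2)$ copies of the Choi state. Lemma 3.1 with $k=1$ delivers these copies to Alice.

Suppose now that $\tau\le4/3$. The claimed bounds are achieved by unrestricted algorithms whose $n$ queries are parallel [CGO+26, HLY26, CO26a]. Here $d_1/r\ge\frac34d_2\ge\sqrt{d_2}$. So Lemma 3.1 turns $4n+O(rd_1d_2)$ additional queries into a maximally entangled state of rank $d_2^n$. Bob uses it to teleport the $n$ outputs of the parallel algorithm to Alice, who measures and announces the estimate in round two. Each claimed bound is $\Omega(rd_1d_2)$, which absorbs the additive cost.

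In both cases, amplifying the algorithm beforehand absorbs the error $0.01$. ∎

### 3.2 Measuring at one end

Let $\rho$ be the Choi state, and define
$$\Sigma_1=\rho+\rho_A\otimes I+\tfrac{I}{d_1d_2},\qquad \Sigma_2=\rho+I\otimes\rho_B+\tfrac I{d_1d_2}.$$

**Lemma 3.2.** *For each $\Sigma\in\{\Sigma_1,\Sigma_2\}$, a one-way LOCC measurement on $L=\operatorname{poly}(d_1d_2)$ copies of $\rho$ gives an unbiased Hermitian estimate $\hat\rho$ with $\|\hat\rho\|_2\le\operatorname{poly}(d_1d_2)$ and*
$$\operatorname{Var}\operatorname{tr}(W\hat\rho)=O\big(\operatorname{tr}(\Sigma W^2)/L\big)\quad\text{for all Hermitian }W.$$

*Proof.* We treat $\Sigma_1$ without using the form of $\rho_A$. Exchanging the parties then gives $\Sigma_2$.

By Carathéodory's theorem, there is a weighted 3-design $\{(\mu_x,b_x)\}$ in $B$ of size $O(d_2^6)$. Bob measures each copy with $\{d_2\mu_xb_xb_x^\dagger\}$ and sends the outcome. Alice then holds copies of
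$$\omega=\sum_xd_2\mu_x|x\rangle\langle x|\otimes\langle b_x|\rho|b_x\rangle.$$
The linear map $\mathcal R(|x\rangle\langle x'|\otimes Y)=\delta_{xx'}Y\otimes((d_2+1)b_xb_x^\dagger-I)$ sends $\omega$ to $\rho$.

Write $W=W_0+W_A\otimes I$ with $\operatorname{tr}_BW_0=0$. The blocks of $H=\mathcal R^\dagger(W)$ are $(d_2+1)\langle b_x|W_0|b_x\rangle+W_A$. The third moment of the design is a sum over permutations, and those that fix a factor $W_0$ contribute zero. Therefore
$$\tfrac12\operatorname{tr}(\omega H^2)\le\operatorname{tr}[(\rho_A\otimes I)W_0^2]+\operatorname{tr}[\rho W_0^2]+\operatorname{tr}[\rho^\Gamma(W_0^\Gamma)^2]+\operatorname{tr}[\rho_AW_A^2].$$
By (1), the third term is at most the first. The first and fourth terms sum to at most $\operatorname{tr}[(\rho_A\otimes I)W^2]$. The second is at most $2\operatorname{tr}\rho W^2+2\operatorname{tr}\rho_AW_A^2$. Thus $\operatorname{tr}(\omega H^2)=O(\operatorname{tr}\Sigma_1W^2)$.

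Alice estimates $\omega$ as in [PSTW25]. The random purification channel [TWZ25] turns $\omega^{\otimes L}$ into $\psi^{\otimes L}$, for a random purification $\psi$ of dimension $D=\operatorname{poly}(d_1d_2)$. The covariant measurement on the symmetric subspace returns, up to phase,
$$v=\sqrt{1-\delta}\,\psi+\sqrt\delta\,u.$$
Here $u$ is a uniform unit vector in $\psi^\perp$, independent of $\delta\sim\mathrm{Beta}(D-1,L+1)$.

Let $\hat\omega$ be the partial trace of $((L+D)vv^\dagger-I)/L$. It is unbiased given $\psi$. Expanding $\langle v|H\otimes I|v\rangle$ gives, for $L\ge D$,
$$\operatorname{Var}\operatorname{tr}(H\hat\omega)\le4\operatorname{tr}(\omega H^2)/L+4D^2\|H\|_\infty^2/L^2.$$
Since $\|H\|_\infty^2\le9d_2^2\operatorname{tr}W^2\le9d_1d_2^3\operatorname{tr}\Sigma_1W^2$, a polynomial $L$ absorbs the last term. Take $\hat\rho=\mathcal R(\hat\omega)$. ∎

*Proof of Theorem 1.3(1).* Let $\bar\rho$ be the average of $J=n/L$ independent estimates. Let $Z$ be a $d_1d_2\times d_1d_2$ matrix of independent standard complex Gaussians, so that $\mathbb E\|Z\|_\infty=O(\sqrt{d_1d_2})$. The Gaussian matrix $\sqrt\Sigma Z+Z^\dagger\sqrt\Sigma$ has variance $2\operatorname{tr}\Sigma W^2$ in direction $W$. Its covariance therefore dominates that of $\sqrt n(\bar\rho-\rho)$ up to a constant.

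We use the following form of the central limit theorem. For a normalized sum of $J$ independent centered vectors of length at most $b$ in $\mathbb R^k$, the expectation of a 1-Lipschitz function is within $O(b\sqrt k\,J^{-1/6})$ of its value for the Gaussian with the same covariance. This follows by smoothing with Gaussian noise of scale $bJ^{-1/6}$ and replacing the summands one at a time.

Let $\|\cdot\|$ be the diamond norm or the Ky Fan norm $\|\cdot\|_{(2r)}$, the sum of the $2r$ largest singular values. Both are $\operatorname{poly}(d_1d_2)$-Lipschitz. By Jensen's inequality, a Gaussian with larger covariance has larger expected norm. So once $n$ exceeds a fixed polynomial in $d_1d_2$, which our assumption on $\varepsilon$ ensures,
$$\sqrt n\,\mathbb E\|\bar\rho-\rho\|\le O\big(\mathbb E\|\sqrt\Sigma Z+Z^\dagger\sqrt\Sigma\|\big)+1.$$

For the Ky Fan norm,
$$\|\sqrt\Sigma Z\|_{(2r)}\le\|Z\|_\infty\sqrt{2r\|\Sigma\|_{(2r)}},\qquad \|\Sigma_1\|_{(2r)}\le2+\frac{2r}{d_1},\qquad\|\Sigma_2\|_{(2r)}\le2+d_1 .$$
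The better choice of $\Sigma$ has expected error $O(\sqrt{\Lambda rd_1d_2/n})$. Output the Choi state of rank at most $r$ nearest to $\bar\rho$. This at most doubles the error, and on matrices of rank at most $2r$ the Ky Fan norm is the trace norm.

For the diamond norm, Hölder's inequality gives
$$\|\sqrt\Sigma Z+Z^\dagger\sqrt\Sigma\|_\diamond\le2\|Z\|_\infty\sqrt{d_2\|\operatorname{tr}_B\Sigma\|_\infty}.$$
Here $\|\operatorname{tr}_B\Sigma_1\|_\infty\le2d_2/d_1$ and $\|\operatorname{tr}_B\Sigma_2\|_\infty\le3$. So $d_1\bar\rho$ has expected error $O(d_1d_2\sqrt{\min\{d_1,d_2\}/n})$, and we output the nearest channel. Markov's inequality completes both cases. ∎

## 4 Fisher information of unassisted protocols

### 4.1 Definitions

Split $B=B_0\oplus B_1$ into coordinate subspaces of dimensions $m\le h$. We use two settings.

- **One-sided:** $A_0=A_1=A$.
- **Two-sided:** $A=A_0\oplus A_1$, with the same dimensions $m$ and $h$.

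For a linear map $\theta:A_0\otimes B_0\to A_1\otimes B_1$, put
$$C_0=\Pi_{A_0}\otimes\Pi_{B_0}/m,\qquad X_\theta=\theta+\theta^\dagger .$$
Note that $\operatorname{tr}_BX_\theta=0$. For an operator $T$ on $n$ slots, define
$$p_T(\theta)=\operatorname{tr}[T(C_0+X_\theta)^{\otimes n}],\qquad \nu(T)=\sum_t\operatorname{tr}\big[T\big((\Pi_{A_1}\otimes\Pi_{B_1})_t\otimes C_0^{\otimes[n]\setminus t}\big)\big].$$
Throughout this section, $p_T$ and its derivatives are evaluated at $\theta=0$.

Let $\beta\in\mathcal K\otimes B^{\otimes n}$, with $\mathcal K$ an auxiliary space. For basis vectors $b$ of $B_1$ and $f$ of $B_0$, set
$$\beta_\emptyset=\Pi_{B_0}^{\otimes n}\beta,\qquad \xi_t^{bf}=\big(|f\rangle\langle b|_t\otimes\Pi_{B_0}^{\otimes[n]\setminus t}\big)\beta,$$
$$S_{st}=\sum_{b,f}\langle\xi_s^{bf}|\xi_t^{bf}\rangle,\qquad w_t=S_{tt}/m .$$
Both $S$ and $w$ are linear in $\operatorname{tr}_{\mathcal K}\beta\beta^\dagger$.

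Define $G$ in the same way as $S$, after projecting each $\xi_t^{bf}$ onto the span of $\beta_\emptyset$. For fixed $t$ and $b$, the $m$ vectors $\xi_t^{bf}$ are orthogonal and have equal length. Hence
$$0\preceq G\preceq S,\qquad G_{tt}\le w_t.\tag{3}$$

The next lemma says that $S$ is nearly diagonal, however large $n$ is. Its proof is deferred to Section 7.1.

**Lemma 4.1.** *For every $n\times n$ matrix $W\succ0$,*
$$W\bullet S+m\sum_t(W^{-1})_{tt}\,w_t\ge(2m-8)\sum_tw_t .$$

Write $[X,Y]=\sqrt{X\bullet Y}$ in this section.

**Corollary 4.2.** *For any weights $c_t\ge0$, there is $Y\succeq0$ with $\sum_tc_tY_{tt}\le8\sum_tc_tw_t$ such that, for every $Z\succeq0$,*
$$\big|[Z,S]-[Z,Y]\big|\le\Big(m\sum_tZ_{tt}w_t\Big)^{1/2}.\tag{4}$$

*Proof.* Let $D=m\operatorname{diag}(w)$. Alberti's formula for the fidelity states that
$$\inf_{W\succ0}\big(\operatorname{tr}WS+\operatorname{tr}W^{-1}D\big)=2\|\sqrt S\sqrt D\|_1.$$
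So Lemma 4.1 gives a unitary $U$ with $\|\sqrt S-U\sqrt D\|_2^2\le8\sum_tw_t$.

If all $c_t>0$, apply this after scaling by $\sqrt{c_t}$ the component of $\beta$ whose only $B_1$ factor is in slot $t$, and then undo the scaling. We obtain vectors $v_t$ with Gram matrix $S$ and vectors $v_t'$ with Gram matrix $D$ such that $\sum_tc_t\|v_t-v_t'\|^2\le8\sum_tc_tw_t$. Compactness extends this to $c_t\ge0$.

Let $Y$ be the Gram matrix of the $v_t-v_t'$. If $Z$ is the Gram matrix of vectors $z_t$, then $[Z,S]=\|\sum_tz_t\otimes v_t\|$, and (4) is the triangle inequality. ∎

### 4.2 One-sided perturbations: any number of rounds

For a unit vector $\alpha\in A^{\otimes n}$ with one-slot marginals $\alpha_t$, define real symmetric matrices
$$\Phi_{st}=\mathbf 1_{s\ne t}\langle\alpha|\mathrm{SWAP}_{st}|\alpha\rangle,\qquad \Psi_{st}=\operatorname{tr}(\alpha_s\alpha_t).$$
The following lemma is proved in Section 7.2.

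**Lemma 4.3.** *For all $c\in\mathbb R^n$ and all $t$,*
$$c^{\mathrm T}\big(\Phi-\Psi+(2d_1+1)I\big)c\ge(2d_1-1)c_t^2 .$$

**Proposition 4.4.** *In the one-sided setting, every separable tester satisfies*
$$\sum_i\|\partial p_{T_i}\|^2/p_{T_i}\le(16d_1+2m)\,mhn.$$

*Proof.* First take $T=\alpha\alpha^\dagger\otimes\beta\beta^\dagger$ with $\|\alpha\|=1$. Then $p_T=m^{-n}\|\beta_\emptyset\|^2$ and $\nu(T)=m^{1-n}\sum_tw_t$. The derivative of $p_T$ in the coefficient of $|a\rangle\langle e|\otimes|b\rangle\langle f|$ is
$$m^{1-n}\sum_t\langle e|\alpha_t|a\rangle\,\langle\xi_t^{bf}|\beta_\emptyset\rangle .$$
Let $\Delta=\sum_j\partial_j\bar\partial_j$, summed over these coefficients. Summing the squared first derivatives, and separately the mixed second derivatives, gives
$$\|\partial p_T\|^2=p_T\,m^{2-n}\,\Psi\bullet G,\qquad \Delta p_T=m^{2-n}\,\Phi\bullet S .$$

By Lemma 4.3, the matrix $W=(\Phi-\Psi+(2d_1+1)I)/(2d_1-1)$ is positive definite and has $(W^{-1})_{tt}\le1$. Lemma 4.1 then gives $W\bullet S\ge(m-8)\sum_tw_t$. Rearranging and using (3),
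$$\Psi\bullet G\le\Psi\bullet S\le\Phi\bullet S+(16d_1+2m)\sum_tw_t .$$
Therefore
$$\|\partial p_T\|^2/p_T\le\Delta p_T+(16d_1+2m)\,m\,\nu(T).$$
The left side is subadditive in $T$ and the right side is linear, so this holds for every separable $T$. Finally, (2) gives $\sum_ip_{T_i}(\theta)\equiv1$ and $\sum_i\nu(T_i)=hn$. The Laplacians cancel when we sum over $i$. ∎

### 4.3 Two-sided perturbations: bounded rounds

A *protocol tree* of depth $k$ is a rooted tree, with all leaves at depth $k$, whose nodes carry products $T_v=M_v^A\otimes M_v^B$ of positive operators. At the root, $M^B$ is proportional to $I$. At each internal node, one factor is unchanged in all children, and the other is the sum of the children's factors.

**Proposition 4.5.** *In the two-sided setting,*
$$\sum_{\text{leaves }v}\|\partial p_{T_v}\|^2/p_{T_v}\le128(k+1)^2m^2\,\nu(T_{\rm root}).$$

*Proof.* Apply the definitions of Section 4.1 to purifications of both factors, and mark the results with $A$ or $B$. Put
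$$\omega_v=\sum_tw^A_{v,t}w^B_{v,t},\qquad e_v=\sqrt{8m\omega_v}.$$
The values $e_v^2$ at each depth sum to $e_{\rm root}^2$. Differentiating as before gives
$$\|\partial p_{T_v}\|^2/p_{T_v}=m^{2-n}\,G_v^A\bullet G_v^B,\qquad\nu(T_v)=m^{1-n}\omega_v.$$
Obtain $Y_v^A$ from Corollary 4.2 with weights $w_v^B$, and $Y_v^B$ with weights $w_v^A$. Let $q_v=[Y_v^A,Y_v^B]$.

At the root, $S^B$ is diagonal, so $[Y^A,S^B]\le e_{\rm root}$. By (4), $q_{\rm root}\le2e_{\rm root}$.

Suppose that Alice's factor is split at $v$, and let $u$ be a child. Both $Y_u^B$ and $Y_v^B$ satisfy (4) for the same matrix $S^B$. Three applications of (4) give
$$q_u\le[Y_u^A,Y_v^B]+2e_u\le[S_u^A,Y_v^B]+\Big(m\sum_t(Y_v^B)_{tt}w^A_{u,t}\Big)^{1/2}+2e_u .$$
The square of each term on the right is linear in $M_u^A$. Minkowski's inequality and one more use of (4) yield
$$\Big(\sum_uq_u^2\Big)^{1/2}\le[S_v^A,Y_v^B]+3e_v\le q_v+4e_v .$$
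The same holds when Bob's factor is split.

At a leaf, (3) and (4) give
$$[G^A,G^B]\le[G^A,S^B]\le[G^A,Y^B]+e_v\le[S^A,Y^B]+e_v\le q_v+2e_v .$$
Applying Minkowski's inequality at every depth, we get $\sum_{\text{leaves}}G^A\bullet G^B\le(4k+4)^2e_{\rm root}^2$, which is the claim. ∎

## 5 Hard families of low Kraus rank

### 5.1 Construction

Let $z$ be a tuple of independent uniform points of the complex unit disc. A *mask* is a pair of vectors $a(z)\in A$ and $b(z)\in B$ with two properties.

- The entries of $a$ are distinct monomials in $z$, and so are the entries of $b$.
- If $(e,f)$ indexes a basis vector of $A_0\otimes B_0$, then $a_eb_f\ne a_ib_j$ for every other pair $(i,j)$.

Let $\mathcal M$ be the set of monomials $a_ib_j$. Each of the families $\{a_i\bar b_j\}$ and $\{a_i\bar\mu:\mu\in\mathcal M\}$ consists of distinct monomials in $(z,\bar z)$, so each is linearly independent in $L^2$. Let $\gamma\in(0,1]$ be the smallest eigenvalue of their two Gram matrices.

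In Sections 5 and 6, $K$ denotes a quantity of size $(d_1d_2/\gamma)^{O(1)}$ that may change from line to line.

By phase invariance, $\mathbb E\|b\|^2aa^\dagger$ is diagonal, with diagonal entries in $[\gamma,d_2]$. We can therefore rescale the entries of $a$, by factors between $1/K$ and $K$, so that
$$M=\mathbb E\,aa^\dagger\otimes bb^\dagger\quad\text{satisfies}\quad\operatorname{tr}_BM=2I-\Pi_{A_0}.$$
Then $\frac12(C_0+M)$ is a channel, $\operatorname{rank}M\le|\mathcal M|$, and $M^\Gamma\succeq I/K$.

Let $\Theta_s$ be the cube of matrices $\theta$ whose entries have real and imaginary parts in $[-s,s]$.

**Lemma 5.1.** *For $s\le1/K$, there are an operator $M_s$ and channels $C(\theta)$ and $\widetilde C(\theta)=\frac12(C_0+M_s+X_\theta)$ such that, for every $\theta\in\Theta_s$:*

1. *$\operatorname{rank}C(\theta)\le|\mathcal M|+m\dim A_0$, and $\|C(\theta)-\widetilde C(\theta)\|_1\le Ks^2$.*
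2. *$M_s+X_\theta$ is separable.*
3. *The outcome distributions of any $n$-query separable tester on $C(\theta)$ and $\widetilde C(\theta)$ have total variation distance at most $Ks^2\sqrt n$.*

*Proof.* **Item 1.** Set
$$M_s=(1-\kappa)M+\kappa(2I-\Pi_{A_0})\otimes I/d_2,$$
where $\kappa=Ks^2\le\frac12$ is chosen in item 2. The operator
$$C'=\tfrac12\big((I+m\theta)C_0(I+m\theta)^\dagger+M\big)=\tfrac12\big(C_0+M+X_\theta+m\theta\theta^\dagger\big)$$
is positive and obeys the rank bound. Its marginal is $H=\operatorname{tr}_BC'=I+\frac m2\operatorname{tr}_B\theta\theta^\dagger$, which is within $Ks^2$ of $I$. Take $C(\theta)=(H^{-1/2}\otimes I)C'(H^{-1/2}\otimes I)$.

**Item 2.** By linear independence, we can choose functions $u_j(z)$ with arbitrary prescribed values of $\mathbb E[u_ja_i\bar\mu]$. The second property of a mask lets us choose them so that
$$\mathbb E\,(a\otimes u)(a\otimes b)^\dagger=\theta/(1-\kappa),\qquad\mathbb E\|u\|^2\le Ks^2 .$$
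Indeed, each nonzero column of $\theta$ has a monomial $\mu$ of its own, and we prescribe zero for all other monomials. It follows that
$$\mathbb E\,aa^\dagger\otimes(b+u)(b+u)^\dagger=M+X_\theta/(1-\kappa)+E,$$
where $\|E\|_2\le Ks^2$ uniformly in $\kappa\le\frac12$ and $\theta\in\Theta_s$. Thus $M_s+X_\theta$ is a separable operator plus $\kappa I/d_2-(1-\kappa)E$.

Every Hermitian operator within Frobenius distance $1$ of the identity is separable [GB02]. So it suffices to take $\kappa$ to be $d_2$ times the bound on $\|E\|_2$. In particular $\widetilde C(\theta)\succeq0$, and it is a channel because $\operatorname{tr}_B\widetilde C(\theta)=I$.

**Item 3.** For $s\le1/K$, both $C(\theta)^\Gamma$ and $\widetilde C(\theta)^\Gamma$ are at least $I/K$. Hence, for some $\delta=Ks^2\le\frac12$, the operators
$$C_\pm=\frac{C(\theta)+\widetilde C(\theta)}2\pm\frac{C(\theta)-\widetilde C(\theta)}{2\delta}$$
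satisfy $C_\pm^\Gamma\succeq0$ and $\operatorname{tr}_BC_\pm=I$. Since $T_i^\Gamma\succeq0$, every string of signs defines a probability distribution $i\mapsto\operatorname{tr}[T_i(C_\pm\otimes\cdots\otimes C_\pm)]$.

The channels $C(\theta)$ and $\widetilde C(\theta)$ are the mixtures of $C_+$ and $C_-$ in which the sign has mean $\delta$ and $-\delta$, respectively. The two outcome distributions are thus images, under one stochastic map, of $n$ coin flips with these means. Their distance is $O(\delta\sqrt n)$. ∎

### 5.2 Two masks

**One-sided mask.** Suppose that $\ell^q\ge\max\{d_1,h\}$. Use variables $z_1,\dots,z_q,y_1,\dots,y_m$. The entries of $b$ in $B_0$ are $y_1,\dots,y_m$. For the entries of $a$, and for those of $b$ in $B_1$, take distinct monomials in $z_1,\dots,z_q$ of degree less than $\ell$ in each variable. This is a mask, and
$$\operatorname{rank}C(\theta)\le2d_1m+(2\ell)^q,\qquad\gamma\ge c_\ell^q/2.\tag{5}$$
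Here $c_\ell>0$ is the smallest eigenvalue of the one-variable Gram matrix of $\{z^i\bar z^j\}_{i<\ell,\,j<2\ell}$. To see the second bound, group the functions by their factor $\bar y_f$, if any. Different groups are orthogonal. The Gram matrix of each is $1$ or $\frac12$ times a principal submatrix of the $q$-th tensor power of the one-variable Gram matrix.

**Two-sided mask.** Use one variable, with the following exponents:

- $0,1,\dots,m-1$ on $A_0$;
- $0,m,\dots,(m-1)m$ on $B_0$;
- $m^2,\dots,m^2+h-1$ on both $A_1$ and $B_1$.

Sums below $m^2$ arise only from $A_0\otimes B_0$, and each arises once. So this is a mask, and
$$\operatorname{rank}C(\theta)\le3m^2+2h.\tag{6}$$

## 6 Query lower bounds

Regard $\theta$ as a $P\times Q$ matrix, where $P=h\dim A_1\ge Q=m\dim A_0$.

**Lemma 6.1.** *Let $\|\cdot\|$ be the Choi trace norm or the diamond norm, and suppose that $\|X_\theta\|\ge\|\theta\|_1/L$ for all $\theta$, where $1\le L\le d_1$. Let $\varepsilon\le1/K$, and put $s=c_2L\varepsilon/(Q\sqrt P)$ for a large absolute constant $c_2$.*

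*Suppose that an $n$-query separable tester learns every $C(\theta)$, $\theta\in\Theta_s$, to error $\varepsilon$ with probability $0.999$. Suppose also that $\mathcal I\le nF$ throughout the family $\widetilde C(\theta)$, where $F\ge1$. Then*
$$n=\Omega\left(\frac{P^2Q^3}{FL^2\varepsilon^2}\right).$$

*Proof.* Let $N=2PQ$. We show that $4nF>N/s^2$, which is the claim. Assume the opposite.

Draw the $N$ real coordinates of $\theta$ independently, with density $s^{-1}\cos^2(\pi x/2s)$ on $[-s,s]$. Each has Fisher information $\pi^2/s^2$. The van Trees inequality [GL95] states that every estimator in the experiment $\widetilde C(\theta)$ has
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{N^2}{4\,\mathbb E\mathcal I+N\pi^2/s^2}\ge\frac{Ns^2}{11}.\tag{7}$$

The entries of $\theta$ are independent, centered and bounded. So for an absolute constant $c_1$, the set $\Theta'=\{\theta\in\Theta_s:\|\theta\|_\infty\le c_1s\sqrt P\}$ has probability at least $0.999$. From a finite $s^2$-net of $\Theta'$, choose $\hat\theta$ so that $C(\hat\theta)$ is closest to the tester's output.

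Our assumption gives $n\le N/s^2$. By Lemma 5.1(3), the tester run on $\widetilde C(\theta)$ therefore comes within $\varepsilon$ of $C(\theta)$ with probability at least $0.999-Ks\ge0.998$. When this happens and $\theta\in\Theta'$, Lemma 5.1(1) gives
$$\frac{\|\hat\theta-\theta\|_1}{2L}\le\|\widetilde C(\hat\theta)-\widetilde C(\theta)\|\le2\varepsilon+Ks^2\le3\varepsilon .$$
In that case, for $c_2$ large enough,
$$\|\hat\theta-\theta\|_2^2\le\|\hat\theta-\theta\|_\infty\|\hat\theta-\theta\|_1\le12c_1s\sqrt P\,L\varepsilon\le Ns^2/100.$$
The remaining event has probability at most $0.003$, and the squared error never exceeds $4Ns^2$. The mean squared error is thus at most $0.022Ns^2$, contradicting (7). ∎

Both applications move the derivative to the center $C_0$ through the identity
$$\widetilde C(\theta+\zeta)^{\otimes n}=2^{-n}\sum_{\mathcal J\subseteq[n]}(C_0+X_\zeta)^{\otimes\mathcal J}\otimes(M_s+X_\theta)^{\otimes[n]\setminus\mathcal J}.\tag{8}$$

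*Proof of Theorem 1.3(2).* It suffices to treat the Choi trace norm. Restrict attention to channels whose output lies in a fixed subspace of dimension $d_2'=\min\{d_2,\lfloor r/4\rfloor\}$. Projecting the estimate onto this class at most doubles the error, so we may take this subspace as $B$.

Use the one-sided setting with $m=\lfloor r/(8d_1)\rfloor$ and $h=d_2'-m$. Then $1\le m\le d_2'/2\le h$. Take the mask with $q=1$ and $\ell=\max\{d_1,h\}\le r/4$. By (5), every $C(\theta)$ has rank at most $r$.

In this setting $M_s+X_\theta$ is a separable channel. Inserting it into the slots outside $\mathcal J$ leaves a separable tester on the slots in $\mathcal J$. By (8) and Proposition 4.4, we have $\mathcal I\le nF$ at every $\theta$, with $F=(16d_1+2m)mh$. Lemma 6.1 with $P=d_1h$, $Q=d_1m$ and $L=d_1$ gives
$$n=\Omega\left(\frac{d_1^3m^2h}{(d_1+m)\varepsilon^2}\right)=\Omega\left(\frac{\Lambda\,rd_1\min\{d_2,r\}}{\varepsilon^2}\right).$$

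For the last assertion, let $D=\max\{d_1,d_2\}$ and suppose that $r\ge D^{1+\eta}$. Take instead $\ell=\lceil4^{1/\eta}\rceil$ and $q=\lceil\log_\ell D\rceil$. For $D$ large in terms of $\eta$,
$$(2\ell)^q\le2\ell D^{1+\eta/2}\le r/2 .$$
By (5), the rank is again at most $r$, and now $\gamma\ge D^{-O_\eta(1)}$. Hence $1/K=(d_1d_2)^{-O_\eta(1)}$. The finitely many smaller dimensions are covered by enlarging $C_\eta$. ∎

*Proof of Theorem 1.5.* Use the two-sided setting with $m=\lfloor\sqrt r/2\rfloor$ and $h=d-m\ge d/2$. By (6), every $C(\theta)$ has rank at most $r$. The input $\sigma=\frac12(\Pi_{A_0}/m+\Pi_{A_1}/h)$ shows that $\|X_\theta\|_\diamond\ge\|\theta\|_1/\sqrt{mh}$.

Fix $\theta$. Let $\mathcal I_j$ be the Fisher information at $\zeta=0$ when round $j$ uses $\widetilde C(\theta+\zeta)$ and all other rounds use $\widetilde C(\theta)$. The product rule and Cauchy–Schwarz give $\mathcal I\le R\sum_j\mathcal I_j$.

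The channel $\widetilde C(\theta)$ is separable, so it is a measurement followed by a preparation. Outside round $j$, the parties can simulate it by adding the measurement outcomes to Alice's messages. This only refines the transcript.

Condition on the transcript through Alice's message in round $j$, whose probability does not depend on $\zeta$. Before the queries of that round act, the laboratories are in a product state. The rest of the protocol is therefore a protocol tree of depth at most $2R$, on at most $n$ slots. Its root is $\sigma'\otimes I$ for some state $\sigma'$.

Expand these slots by (8), and write each $M_s+X_\theta$ as a finite sum of products of positive operators. Every term gives a protocol tree on the slots in $\mathcal J$. The values of $\nu$ at the roots, with their weights from (8), add up to
$$\frac12\sum_t\operatorname{tr}\Big[(\sigma'\otimes I)\Big((\Pi_{A_1}\otimes\Pi_{B_1})_t\otimes\bigotimes_{t'\ne t}\widetilde C(\theta)_{t'}\Big)\Big]\le\frac{nh}2 .$$
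Proposition 4.5 now gives $\mathcal I_j=O(R^2m^2hn)$. Apply Lemma 6.1 with $F=O(R^4m^2h)$, $P=h^2$, $Q=m^2$ and $L=\sqrt{mh}$. We obtain $n=\Omega(m^3h^2/(R^4\varepsilon^2))$, as claimed. ∎

## 7 Deferred lemmas

### 7.1 A barrier argument: proof of Lemma 4.1

Both sides are additive over $b$ and over a basis of $\mathcal K$. So we may assume that $\xi_t^f=v_t\otimes|f\rangle_t$, where $v_t\in\bigotimes_{s\ne t}\mathbb C^m$.

Let $x_1,\dots,x_n$ be independent standard complex Gaussian vectors in $\mathbb C^m$. Let $f_t$ be the multilinear polynomial in $(x_s)_{s\ne t}$ with coefficient tensor $v_t$. Multilinear monomials are orthonormal, so
$$w_t=\mathbb E|f_t|^2,\qquad S_{st}=\mathbb E\big[\bar f_sf_t\langle x_s|x_t\rangle\big].$$

**The barrier.** In $\mathbb C^n\otimes\mathbb C^m$, put $\phi_t=|t\rangle\otimes x_t$ and $\Pi_t=|t\rangle\langle t|\otimes I$. Starting from $M_0=W\otimes I$, define
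$$N_t=(M_{t-1}+\Pi_t)^{-1},\qquad\lambda_t=2+\phi_t^\dagger N_t\phi_t,\qquad M_t=M_{t-1}+\Pi_t-\phi_t\phi_t^\dagger/\lambda_t .$$
The Sherman–Morrison formula and the resolvent identity give
$$M_t^{-1}=N_t+\tfrac12N_t\phi_t\phi_t^\dagger N_t,\qquad M_{t-1}^{-1}\succeq N_t+N_t\Pi_tN_t.\tag{9}$$
In particular, every $M_t$ is positive definite.

Evaluate the quadratic form of $M_n$ at $\sum_tf_t\phi_t$, and use $\|x\|^4/\lambda\ge4\|x\|^2-4\lambda$. This gives
$$W\bullet S\ge\sum_t\mathbb E\Big[|f_t|^2\Big(\frac{\|x_t\|^4}{\lambda_t}-\|x_t\|^2\Big)\Big]\ge\sum_t\big(3mw_t-4\,\mathbb E[|f_t|^2\lambda_t]\big).\tag{10}$$

**A supermartingale.** Fix $u$ with $w_u>0$, and let $\mathbb E_u$ denote expectation under the density $|f_u|^2/w_u$. For $t<u$, the polynomial $f_u$ is linear in $x_t$. So the conditional density of $x_t$ given $x_{<t}$, relative to the Gaussian measure, is $x_t^\dagger\sigma x_t$ for some density matrix $\sigma$. By Wick's formula,
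$$\mathbb E_u[x_tx_t^\dagger\mid x_{<t}]=I+\sigma\preceq2I.$$
With (9), this yields $\mathbb E_u[M_t^{-1}\mid x_{<t}]\preceq M_{t-1}^{-1}$. Hence $\mathbb E_uM_{u-1}^{-1}\preceq W^{-1}\otimes I$.

Let $g$ be the $u$-th diagonal block of $M_{u-1}^{-1}$. The corresponding block of $N_u$ is $g(I+g)^{-1}\preceq(I+g)/4$. Under $\mathbb E_u$, the vector $x_u$ is still standard Gaussian and independent of the others. Therefore
$$\mathbb E_u\lambda_u\le2+\frac m4\big(1+(W^{-1})_{uu}\big).$$
Substituting this into (10) proves the lemma. ∎

### 7.2 Swap correlations: proof of Lemma 4.3

Let $v$ be $c$ with its $t$-th entry set to zero. Put
$$H=\sum_sv_s\alpha_s,\qquad J=\sum_{s\ne t}v_s\mathrm{SWAP}_{ts}-H_t,$$
where $H_t$ is $H$ acting on slot $t$. Writing $\langle\cdot\rangle$ for expectation in $\alpha$, we have $\langle J\rangle=((\Phi-\Psi)v)_t$.

Expand $J=\sum_{i,j}|i\rangle\langle j|_t\otimes J_{ij}$, where $J_{ij}=\sum_sv_s|j\rangle\langle i|_s-H_{ij}I$. These blocks satisfy
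$$\sum_j(J_{ij}J_{jk}-J_{jk}J_{ij})=\sum_sv_s^2\big(\delta_{ik}I-d_1|k\rangle\langle i|_s\big).$$
Let $Z$ be the positive operator with blocks $Z_{ik}=\sum_jJ_{ij}^\dagger J_{kj}$. Since $J_{jk}=J_{kj}^\dagger$, the commutator identity reads
$$J^2=Z^{\mathrm T_t}+\sum_{s\ne t}v_s^2(I-d_1\mathrm{SWAP}_{ts}),$$
where $\mathrm T_t$ is the transpose on slot $t$. Applying (1) to that slot gives
$$J^2\preceq I_t\otimes\sum_{i,j}J_{ij}^\dagger J_{ij}+(d_1+1)\|v\|^2I.$$

Each $J_{ij}$ has mean zero, and summing the variances gives $\sum_{i,j}\langle J_{ij}^\dagger J_{ij}\rangle=v^{\mathrm T}(\Phi-\Psi+d_1I)v$. With $V=\Phi-\Psi+(2d_1+1)I$, we conclude that
$$\langle J\rangle^2\le\langle J^2\rangle\le v^{\mathrm T}Vv.$$
Finally, $V_{tt}\ge2d_1$, so
$$c^{\mathrm T}Vc=V_{tt}c_t^2+2c_t\langle J\rangle+v^{\mathrm T}Vv\ge(2d_1-1)c_t^2+(c_t+\langle J\rangle)^2\ge(2d_1-1)c_t^2.\qquad∎$$
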